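# Social Learning with Model Misspecification: A Generically Exact Criterion for Outcomes with at Most Two Cycling Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the social learning framework of Bohren and Hauser, some types of agents may become certain of the state while others change their minds forever. I give necessary and sufficient conditions for such outcomes, assuming that finitely many drift quantities avoid their critical values. With two types that learn from the history, an outcome in which at least one converges has positive probability if and only if it passes an average-drift test and some history leads to it. With any number of types, drift tests decide every outcome in which at most two types cycle, provided that observations can move nearly certain beliefs in every direction. Among environments that are nondegenerate at certainty, both assumptions hold on an open and dense set, when the number of public signal values may vary. A three-type example disproves the many-type convergence criterion in Bohren and Hauser's 2018 paper.

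**Keywords:** social learning, model misspecification, mixed learning, belief cycles

## 1 Introduction

People who watch the same events do not all reach a verdict. Consider patients deciding whether to try a new treatment. Some count every earlier adoption as a fresh endorsement. Others suspect that adopters copy one another, and so discount long runs. The first group may become convinced while the second keeps wavering. But the choices of the second group are evidence for the first. Whether conviction survives then depends on how the wavering averages out.

Bohren and Hauser (2018), henceforth BH, provide a framework for such populations. Their main result, Theorem 1, examines the expected change in each type's log likelihood ratio at the beliefs where everyone is certain. This decides whether correct or incorrect agreement can arise, and gives separate necessary and sufficient conditions for disagreement. For *mixed learning*, in which some types converge and others cycle, it supplies only a necessary condition. Once that condition holds, the theorem cannot establish that beliefs converge almost surely. Their Theorem 2 covers the case in which the convergent type's drift has the same sign at every belief of the other type.

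This paper gives exact conditions for *regular* environments, in which finitely many drift quantities avoid their critical values.

Theorem 1 treats two sociable types, meaning types that learn from the history. Each of the eight outcomes in which someone converges has positive probability if and only if it is *stable* and *reachable*. Stability of a mixed outcome is a condition on the convergent type's drift, averaged over the other type's fluctuations. A necessary and sufficient condition for complete learning follows.

Theorem 2 treats any number of sociable types. It also assumes *richness*, a spanning condition checked at the beliefs where everyone is certain. Stability alone then decides every outcome with at most two cycling types, whatever the initial belief. This covers all nine outcomes for two types and 26 of the 27 for three. Two cycling types may chase each other through ever longer phases. A linear system with four unknowns then determines whether another type can converge.

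Theorem 3 shows that regular, rich environments are open and dense among those that are nondegenerate at certainty. The approximation may add values to the public signal.

Finally, I exhibit three types that cycle forever with positive probability, although the many-type version of BH's theorem predicts convergence. I do not classify outcomes with three or more cycling types.

**Related Literature.** The closest work is BH and its published version, Bohren and Hauser (2021). The test at certainty and the separability condition used below are theirs, and build on Smith and Sørensen (2000). Esponda, Pouzo and Yamamoto (2021), Fudenberg, Lanzani and Strack (2021), and Frick, Iijima and Ishii (2023) give general convergence and stability results for misspecified learning. I know of no necessary and sufficient condition for mixed learning in this literature.

Several tools come from other fields. Averaging a drift over a chain on the boundary is the induced-chain method of Malyshev and Menshikov (see Fayolle, Malyshev and Menshikov 1995). In ecology the averages are called invasion rates (Hening and Nguyen 2018; Benaïm and Schreiber 2019), and Hening, Nguyen and Schreiber (2022) use them to classify three-species diffusions. Lemma 4(b) parallels Theorem 4.2 of Benaïm and Schreiber, which assumes continuous transitions. Here transitions may be discontinuous and the noise takes finitely many values. Weighted Lyapunov functions go back to Hofbauer (1981). The ratio test for a cycle is familiar from May and Leonard (1975) and Krupa and Melbourne (1995). The three-type example uses the cyclic negative feedback studied by Glass and Pasternack (1978).

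Section 2 describes the framework and Section 3 the belief process. Section 4 contains the characterization, Section 5 two applications, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Framework

**States, Actions and Signals.** The state is $\omega\in\{L,R\}$. Agents arrive in sequence. Each sees all past actions and public signals, receives a private signal, and picks an action from a finite set. The public signal takes finitely many values. Given the state, the two signals are independent of each other and i.i.d. over time.

**Types.** Each agent has a private type, drawn independently from a distribution $\pi$ on a finite set. Type $i$ has payoffs $u_i(a,\omega)$, perceived signal distributions, and a perceived type distribution $\hat\pi_i$. For each signal, all true and perceived distributions are mutually absolutely continuous. Agents apply Bayes' rule within their models and maximize expected payoff, with a fixed tie-breaking rule.

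Types $1,\dots,k$, where $k\ge2$, are *sociable*. The others ignore the history. Among these, *autarkic* types use their private signal and *noise* types do not.

**Assumption 1 (Alignment).** For each signal, each type's perceived likelihood ratio is either identically one or a strictly increasing function of the true ratio. The actions can be ordered $a_1,\dots,a_M$ so that every type's choice is nondecreasing in its belief in $L$.

**Assumption 2 (Information).**

(i) Each sociable type either finds the public signal informative, or finds private signals informative and puts positive weight on an autarkic type that takes both $a_1$ and $a_M$ with positive probability.

(ii) For every action, each sociable type puts positive weight on a non-sociable type that takes it with positive probability.

(iii) Each of $a_1$ and $a_M$ is taken with positive probability by a non-sociable type in the support of $\pi$.

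These correspond to BH's Assumptions 1–4. Part (iii) makes explicit a property that they use in proving their Lemma 4.

## 3 Action Choices and Beliefs

Fix the true state. Let $X_t\in\mathbb R^k$ list the sociable types' log likelihood ratios of $L$ to $R$. Any initial belief $X_0$ is allowed, and a common prior is the case of equal coordinates.

Let $\hat\psi_i(a\mid\omega,x)$ be the probability that type $i$ assigns to action $a$ in state $\omega$ at belief $x$. Let $v_i(\sigma)$ be its perceived log likelihood ratio for public signal $\sigma$. After $(a,\sigma)$, coordinate $i$ changes by

$$z_i=\log\frac{\hat\psi_i(a\mid L,x)}{\hat\psi_i(a\mid R,x)}+v_i(\sigma).$$

Write $K(x)$ for the true law of the increment $z$, and $\gamma(x)$ for its mean. The *drift* of a function $f$ is

$$\mathcal Lf(x)=\int\big[f(x+z)-f(x)\big]\,K(x,dz).$$

Throughout, $|\cdot|$ is the supremum norm, and laws are compared in the Wasserstein-1 distance.

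**Lemma 1.** *There are constants $B,b,p>0$ with the following properties, uniformly in $x$.*

- (K1) *Increments satisfy $|z|\le B$.*
- (K2) *For each $i$, the events $z_i\ge b$ and $z_i\le -b$ each have probability at least $p$.*
- (K3) *$K$ extends to $[-\infty,\infty]^k$. As $x_j\to\pm\infty$, $K(x)$ converges to its value at $x_j=\pm\infty$, uniformly in the other coordinates.*
- (K4) *The events $\min_i z_i\ge b$ and $\max_i z_i\le-b$ each have probability at least $p$.*

*Moreover, $K$ is continuous off countably many hyperplanes of the form $x_j=\text{constant}$.*

## 4 Asymptotic Learning

### 4.1 Learning Outcomes

An *outcome* is a vector $c\in\{-,0,+\}^k$, where signs also stand for $\pm1$. The entry $c_i=\pm$ means $X_{i,t}\to\pm\infty$. The entry $c_i=0$ means that type $i$ *cycles*: $\limsup X_{i,t}=\infty$ and $\liminf X_{i,t}=-\infty$. Almost surely one outcome occurs (Lemma 2).

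Let $I=I(c)$ be the set of convergent types. The remaining types are *free* and form the set $N=N(c)$. Define the *face* and the *depth* of $c$ by

$$F_c=\{x:\ x_i=c_i\infty\text{ for }i\in I,\ x_N\in\mathbb R^N\},\qquad d_c(x)=\min_{i\in I}c_ix_i .$$

Call $c$ a *corner*, an *edge* or a *square* when it has zero, one or two free types. The two corners with equal entries are the *agreement* corners, and the rest are *disagreement* corners. At a corner $s$, type $i$ drifts *outward* if $s_i\gamma_i(s)>0$ and *inward* if $s_i\gamma_i(s)<0$.

### 4.2 The Characterization

**Average Drift.** A convergent type can tolerate adverse drift at some beliefs of the free types, as long as it recovers at others.

**Definition 1.** For $i\in I(c)$, let

$$\underline\Gamma_i(c)=\sup_V\,\inf_{F_c}\,(c_i\gamma_i+\mathcal LV),\qquad \overline\Gamma_i(c)=\inf_V\,\sup_{F_c}\,(c_i\gamma_i+\mathcal LV),$$

where $V$ ranges over Lipschitz functions of $x_N$.

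At a corner both numbers equal $c_i\gamma_i(c)$, the quantity in BH's test. In general, a single function $V$ certifies that $\underline\Gamma_i>0$ or that $\overline\Gamma_i<0$. The drift condition in BH's Theorem 2 is the case $V=0$.

**Definition 2 (Corners and Edges).** Every corner is *confined*. An edge is *confined* if its free type drifts inward at both ends. A corner or edge is *stable* if it is confined and $\underline\Gamma_i(c)>0$ for all $i\in I(c)$.

For two types with nonzero drifts at the corners, the stable corners form BH's set $\Lambda$ and the confined edges form their set $\Lambda_M$.

**Two Cycling Types.** Let $c$ be a square. A corner or edge $c'$ on its boundary is a *trap* in $c$ if it is confined and $\underline\Gamma_j(c')>0$ for all $j\in N(c)\cap I(c')$. In other words, $c'$ would be stable if the types in $I(c)$ were held at certainty.

The square is a *loop* if its corners can be listed cyclically as $s^1,\dots,s^4$ with the following property. At $s^m$, the type that differs between $s^m$ and $s^{m+1}$ drifts inward, at speed $\alpha_m>0$, and the other free type drifts outward, at speed $\beta_m>0$. Put

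$$\rho=\frac{\beta_1\beta_2\beta_3\beta_4}{\alpha_1\alpha_2\alpha_3\alpha_4}.$$

If $\rho\ne1$, then for each $i\in I(c)$ the system

$$\beta_mw_{i,m}-\alpha_mw_{i,m-1}=c_i\gamma_i(s^m),\qquad m\in\mathbb Z/4, \tag{1}$$

has a unique solution. When $\rho>1$, successive circuits of the loop lengthen geometrically. The weight $w_{i,m}$ then measures how much conviction type $i$ retains at the end of phase $m$.

**Definition 3 (Squares).** A square is *confined* if it has no trap and is not a loop with $\rho\ge1$. A square with $I\neq\emptyset$ is *stable* in either of two cases:

- it is confined and $\underline\Gamma_i(c)>0$ for all $i\in I$;
- it is a loop with $\rho>1$ and all the weights $w_{i,m}$ are positive.

When $k=2$, the square $(0,0)$ is *stable* if it has no trap.

On a confined face with continuous $K$, the numbers $\underline\Gamma_i$ and $\overline\Gamma_i$ are, in a regular environment, the least and greatest means of $c_i\gamma_i$ under stationary laws of the free types (Lemma 10). Regularity is defined next.

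**Definition 4 (Regularity).** An environment is *identified at certainty* if $\gamma_i(s)\ne0$ for all types and corners, and every loop with $I\ne\emptyset$ has $\rho\ne1$ and nonzero weights. It is *regular* if, in addition, $\underline\Gamma_i(c)>0$ or $\overline\Gamma_i(c)<0$ for every confined edge or square $c$ and every $i\in I(c)$.

**Reachability.** A corner or edge $c$ is *reachable from $x$* if there is an $r$ such that, for every $n$, some history of positive probability leads from $x$ into $\{|x_N|<r,\ d_c>n\}$. Two finite tests imply reachability.

First, let $k=2$. A disagreement corner $s$ is *separable* if, at one of the agreement corners, some sum of increments that have positive probability there has sign pattern $s$. BH's maximal accessibility implies this, as the proof of their Lemma 5 shows. Call an outcome *accessible* if it is an agreement corner, a separable corner, or an edge ending at a separable corner.

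Second, for any $k$, call the environment *rich* if at every corner and for every $\xi\ne0$, the event $\xi\cdot z>0$ has positive probability.

**Learning Results.**

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $k=2$, and the environment is regular. Fix an initial belief $x$.*

1. ***Agreement, Disagreement and Mixed Learning.*** *A corner or edge occurs with positive probability if and only if it is stable and reachable from $x$. Accessible outcomes are reachable from every $x$.*
2. ***Cyclical Learning.*** *Both types cycle almost surely if and only if no stable corner or edge is reachable from $x$.*
3. ***Convergence of Some Type.*** *If some stable outcome is accessible, then almost surely at least one type converges. If $K$ is continuous, this conclusion holds for all initial beliefs if and only if, from each initial belief, some stable corner or edge is reachable.*

The statements about corners need only identification at certainty. When $\Lambda_M$ is empty, identification implies regularity. So Theorem 1 contains BH's two-type theorem for identified environments. It also turns their sufficient condition for complete learning into an equivalence.

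**Corollary 1.** *Under the hypotheses of Theorem 1, both types almost surely learn the true state if and only if correct agreement is stable and no other stable corner or edge is reachable from $x$.*

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and the environment is regular and rich. Let $k\ge2$ be arbitrary, and let $c$ be an outcome with at most two cycling types. If $c$ is stable, it has positive probability from every initial belief. Otherwise it has probability zero from every initial belief.*

*The same holds for every regular, rich Markov chain satisfying (K1)–(K3).*

Thus Theorem 2 does not need the joint movement (K4) that alignment supplies. For $k=3$, it implies that all types cycle almost surely if and only if none of the other 26 outcomes is stable.

### 4.3 Robustness and Genericity

Fix $k$ and the true state. Measure the distance between two environments by the supremum over $x$ of the distance between their increment laws.

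**Theorem 3.** *Among environments that satisfy Assumptions 1 and 2 and are identified at certainty, the regular and rich ones form an open and dense set. On that set, the collection of stable corners, edges and squares is locally constant.*

The approximating environments keep the same actions, payoffs and type distributions. They pool the most extreme private signals and perturb the public signal. The public signal remains finite, but may take more values.

## 5 Applications

In both applications the true state is $R$, the prior is $1/2$, and there is no public signal. Agents choose $L$ or $R$ and want to match the state. Private signals are binary, symmetric and correctly perceived.

### 5.1 Naive and Skeptical Observers

Signals are correct with probability $4/5$. Type 1 is naive: it believes that everyone is autarkic. Type 2 is skeptical: it believes that a share $5/7$ is autarkic and the rest are of type 2. The true shares are $\pi_1\in\{1/4,\,2/5\}$ and $\pi_2=3/20$, and all other agents are autarkic.

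Let $\psi$ be the true probability of action $L$, and measure drifts in units of $\log2$. Then $\gamma_1=4\psi-2$. As $x_2$ rises, type 2 first herds on $R$, then follows its signal, and then herds on $L$. In these three regions $\gamma_2$ equals $3\psi-1$, $4\psi-2$ and $3\psi-2$.

When $x_1=-\infty$ we have $\psi\le0.27$, so both drifts are negative. When $x_1=+\infty$, the three regions give the following values.

| $\pi_1$ | $\psi$ | $\gamma_1$ | $\gamma_2$ |
|---|---|---|---|
| $1/4$ | $.37,\ .40,\ .52$ | $-.52,\ -.40,\ .08$ | $.11,\ -.40,\ -.44$ |
| $2/5$ | $.49,\ .52,\ .64$ | $-.04,\ .08,\ .56$ | $.47,\ .08,\ -.08$ |

The two populations have the same drift signs at all four corners. In each, $(-,-)$ is the only stable corner and $(+,0)$ is the only confined edge. Since $\gamma_1$ changes sign on that edge, neither of BH's Theorems 1 and 2 decides whether it occurs.

Take $V(x_2)=x_2$, so that $\gamma_1+\mathcal LV=\gamma_1+\gamma_2$. For $\pi_1=1/4$ this sum is negative in all three regions. Learning is then complete by Corollary 1.

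For $\pi_1=2/5$ the sum is positive in all three regions, so the edge is stable. It is also accessible: at $(+,+)$, three $L$ actions and two $R$ actions add up to $(2,-1)$. By Theorem 1 exactly two outcomes occur. Either both types learn the truth, or the naive type becomes certain of the wrong state while the skeptic cycles.

### 5.2 Three Types That Discount One Another

For $k>2$, BH assert almost sure convergence whenever an agreement corner is stable and their set $\Lambda_M$ is empty (2018, footnote 24 and Lemma 7′). Here $\Lambda_M$ collects the mixed outcomes whose faces contain a cycle of corners, in which each step flips only types that drift inward. A mixed outcome has at least one convergent type, so this test misses cycles that involve every type.

Let signals be correct with probability $2/3$. Three sociable types each have share $3/10$, and the remaining agents are autarkic. Type $i$ believes that a share $q_i$ is autarkic and that everyone else is of type $i+1$, with indices modulo 3. Set $q_1=1/2-\varepsilon$ and $q_2=q_3=1/2$.

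**Proposition 1.** *For all small $\varepsilon>0$, both agreement corners are stable and $\Lambda_M$ is empty. Yet from every initial belief, including the common prior, exactly three outcomes have positive probability: correct agreement, incorrect agreement, and cycling by all three types.*

## 6 Conclusion

Drift signs at certainty do not determine mixed learning. In regular, rich environments, average drifts and the linear system (1) determine every outcome with at most two cycling types. With two types, reachability takes the place of richness.

Three questions remain open here. The first is to classify outcomes with three or more cycling types, which by Proposition 1 can coexist with stable agreement. The second is to decide reachability when both finite tests fail. The third is whether regularity is dense when the number of public signal values is held fixed.

## A Appendix: Proofs

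### A.1 Preliminaries

Lemmas 2–10 concern any kernel $K$ satisfying (K1)–(K3), in any dimension. Property (K4) is assumed only where stated. A *push* is a finite run of the increments in (K2), and a *joint push* is a run of those in (K4). A push of length $m$ has probability at least $p^m$.

Two standard facts are used repeatedly. The first follows from Azuma's inequality, and the second from Lévy's zero–one law.

**(M)** For Lipschitz $f$ and $\varepsilon>0$ there is a constant $C$, independent of the initial state, such that with probability at least $1-\varepsilon$,
$$\Big|f(X_t)-f(X_0)-\sum_{t'<t}\mathcal Lf(X_{t'})\Big|\le C+\varepsilon t\quad\text{for all }t.$$
In particular, the left side is almost surely $o(t)$. Hence, if $f$ is bounded below and has drift at most $-\delta<0$ off a set $G$, then $G$ is visited infinitely often.

**(L)** If a shift-invariant event has probability bounded away from zero from the states in $G$, it occurs almost surely on the event that $G$ is visited infinitely often. Likewise, if the probability of hitting $G'$ is bounded away from zero on $G$, then infinitely many visits to $G$ almost surely entail infinitely many visits to $G'$.

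An *$\varepsilon$-copy* of $K$ is a Markov chain with a component $X_t\in\mathbb R^k$ and possibly further coordinates. From every state, the increment law of $X$ must lie within $\varepsilon$ of $K(X_t)$. It must also satisfy (K1) and (K2), and (K4) when that is assumed, with the same constants.

A statement holds for *close copies* if it holds for all $\varepsilon$-copies, for some $\varepsilon>0$ depending only on $K$. The original chain is a close copy. The drift of a Lipschitz function under an $\varepsilon$-copy differs from $\mathcal Lf$ by $O(\varepsilon)$. Facts (M) and (L) apply to copies, with their own drifts.

Finally, $K_c$ denotes the law of $z_N$ on the face $F_c$. It is a kernel on $\mathbb R^N$, and it inherits each of (K1)–(K4) and richness from $K$.

### A.2 Statement of Lemmas

**Lemma 2 (Oscillation).** *For any copy, almost surely each coordinate tends to $+\infty$, tends to $-\infty$, or cycles.*

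**Lemma 3 (Restriction).** *Let $A$ be a shift-invariant set of paths in $\mathbb R^{N(c)}$. Suppose that $A$ is null for close copies of $K_c$, from every initial state. Then almost surely on $\{d_c(X_t)\to\infty\}$, the path of $X_N$ is not in $A$.*

A *confining function* for $c$ is a Lipschitz function $W(x_N)\ge|x_N|$ whose drift on $F_c$ is at most some $-\delta<0$ outside a bounded set. A corner has $W=0$, and a confined edge has $W=|x_N|$.

**Lemma 4 (Capture).** *Suppose that $c$ has a confining function.*

(a) *For $i\in I$ we have $\underline\Gamma_i\le\overline\Gamma_i$. Almost surely on outcome $c$, all limit points of $c_iX_{i,t}/t$ lie in $[\underline\Gamma_i,\overline\Gamma_i]$.*

(b) *Suppose that $\underline\Gamma_i>0$ for all $i\in I$. For every $r$ there is an $n$ such that close copies started in $\{|x_N|\le r,\ d_c\ge n\}$ have outcome $c$ with probability at least $1/2$.*

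**Lemma 5 (Unstable Corners and Edges).** *Suppose that all drifts at corners are nonzero. A corner or edge that occurs with positive probability is confined and has $\overline\Gamma_i\ge0$ for all $i\in I$.*

The next lemma concerns functions of the form
$$f(x)=\sum_j\big(w_j^+x_j^++w_j^-x_j^-\big), \tag{2}$$
where $x_j^\pm=\max(\pm x_j,0)$ and the weights are real. The limit of $\mathcal Lf$ at a corner $s$ is $\dot f(s)=\sum_jw_j^{s_j}s_j\gamma_j(s)$.

**Lemma 6 (Correction).** *Let $f$ have the form (2), and let $\mathcal E$ be a set of edges with $\dot f<0$ at both ends of each. Suppose that each $e\in\mathcal E$ satisfies one of the following:*

(i) *its free type drifts outward at one end;*

(ii) *$k=2$, and its convergent type $i$ has $w_i^{e_i}>0$ and $\overline\Gamma_i(e)<0$.*

*Then there are $\delta,E>0$ and a Lipschitz $\tilde f$, with $\tilde f-f$ bounded, such that $\mathcal L\tilde f\le-\delta$ on $\{d_c\ge E\}$ whenever $c\in\mathcal E$ or $c$ is a corner with $\dot f(c)<0$.*

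Say that a set is *uniformly reached* if close copies hit it with probability bounded away from zero on each bounded set of initial beliefs.

**Lemma 7 (Steering).**

(a) *If $K$ is rich, there is an $r$ such that every ball of radius $r$ is uniformly reached.*

(b) *If $k=2$, (K4) holds and $c$ is accessible, there is an $r$ such that $\{|x_N|<r,\ d_c>n\}$ is uniformly reached for every $n$.*

**Lemma 8 (The Plane).** *Let $k=2$ and let $K$ be regular.*

(a) *If the square is confined, it has a confining function.*

(b) *Suppose that the square has a trap. For a close copy, let $h$ be the probability that some type converges, as a function of the initial state. If $h$ is bounded away from zero on each bounded set of initial beliefs, then $h\equiv1$.*

**Lemma 9 (Expanding Loops).** *Let $K$ be regular and rich, and let $c$ be a loop with $\rho>1$ and $I\ne\emptyset$. If all $w_{i,m}$ are positive, $c$ has positive probability from every initial belief. If some $w_{i,m}$ is negative, $c$ has probability zero.*

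**Lemma 10 (Stationary Laws).** *Suppose that $c$ has a confining function, and that one of the following holds:*

(i) *$K_c$ is continuous;*

(ii) *$K_c$ is continuous off countably many coordinate hyperplanes, and the increment contains an independent summand whose law is fixed and has atomless marginals.*

*Then $\underline\Gamma_i(c)$ and $\overline\Gamma_i(c)$ are the minimum and maximum of $\int c_i\gamma_i\,d\mu$ over the stationary laws $\mu$ of $K_c$.*

### A.3 Proofs of Lemmas 1–10

**Proof of Lemma 1.** By Assumption 2(ii), each $\hat\psi_i(a\mid\omega,x)$ is bounded away from zero. This gives (K1).

The true and perceived choice probabilities of sociable type $j$ depend only on $x_j$. Their cumulative sums are monotone in $x_j$, so they have limits at $\pm\infty$ and countably many discontinuities. The law $K(x)$ is a uniformly continuous function of these probabilities. This gives (K3) and the last assertion.

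Every type takes $a_M$ on an upper set of private signals. So each sociable type regards each type's choice of $a_M$ as weakly more likely in $L$ than in $R$. By Assumption 2(i), either this inequality is strict for an autarkic type with positive weight, or $v_i>0$ at the highest public signal. Hence $a_M$ together with the highest public signal raises every coordinate by at least a fixed amount. By Assumption 2(iii), this pair has probability bounded away from zero. The argument for $a_1$ is symmetric. This proves (K4), which implies (K2). ∎

**Proof of Lemma 2.** By (K1), a coordinate that tends to neither infinity visits some bounded interval infinitely often. From that interval, a push of bounded length takes it past any given level, in either direction. Apply (L). ∎

**Proof of Lemma 3.** Given $x$, obtain $x^E$ by replacing $x_i$ with $c_i\max(c_ix_i,E)$ for each $i\in I$. Consider the chain with increment law $K(x^E)$. For large $E$, its $N$-component is a close copy of $K_c$, by (K3). This chain and the original one assign the same probabilities to paths that stay in $\{d_c\ge E\}$. If $d_c(X_t)\to\infty$, the original path stays there from some time on. Apply the Markov property at each fixed time. ∎

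**Proof of Lemma 4.** By (K3), choose $E$ and $\delta$ so that, for close copies, $W$ has drift at most $-\delta$ whenever $d_c\ge E$ and $x_N$ is outside a bounded set. Let $\tau$ be the first time that $d_c<E$, and write $W_t=W(X_{N,t})$. As in Hajek (1982), bounded increments give, for small $\zeta>0$,
$$\mathbb E\big[e^{\zeta W_{t+1}}\mid\mathcal F_t\big]\le(1-\zeta\delta/2)\,e^{\zeta W_t}+C\qquad\text{on }\{t<\tau\}.$$
So $\mathbb E[e^{\zeta W_t};\,t\le\tau]\le e^{\zeta W_0}+2C/(\zeta\delta)$. Apply Markov's inequality and sum over $t$. For all $r$ and $\varepsilon$, this yields a $C'$ such that, whenever $|X_{N,0}|\le r$,
$$\Pr\big(|X_{N,t}|\le C'+\varepsilon t\ \text{ for all }t\le\tau\big)\ge1-\varepsilon. \tag{3}$$

(a) If $\underline\Gamma_i>\overline\Gamma_i$, a difference of two Lipschitz functions has uniformly positive drift under $K_c$. By (M) it tends to infinity along that chain. But $W$ forces the chain to return to a bounded set infinitely often, a contradiction.

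By (3) and the Markov property, $X_{N,t}=o(t)$ almost surely on outcome $c$. For Lipschitz $V$, the drift of $c_ix_i+V(x_N)$ along such a path is within $o(1)$ of a value of $c_i\gamma_i+\mathcal LV$ on $F_c$. Apply (M) to sequences of functions $V$ that approach the two extrema in Definition 1.

(b) Enlarge $E$ and reduce $\delta$ so that, for suitable $V_i$, each $c_ix_i+V_i(x_N)$ has drift at least $\delta$ on $\{d_c\ge E\}$, for close copies. By (M) and (3), with probability at least $1/2$,
$$c_iX_{i,t}\ge n-C''+\delta t/2\qquad\text{for all }t\le\tau\text{ and }i\in I,$$
where $C''$ does not depend on $n$. If $n>E+C''$, this forces $\tau=\infty$, and the types in $I$ converge. On $\{\tau=\infty\}$, (M) applied to $W$ shows that $X_N$ returns to a bounded set infinitely often. So the free types cycle, by Lemma 2. ∎

**Proof of Lemma 5.** An edge $c$ that is not confined has an end at which its free type drifts outward. That end is a stable corner of the one-dimensional kernel $K_c$. From any bounded interval, a push followed by Lemma 4(b) makes a close copy converge to it with probability bounded away from zero. By (L), close copies almost surely do not cycle. By Lemma 3, $c$ has probability zero. The assertion about $\overline\Gamma_i$ follows from Lemma 4(a). ∎

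**Proof of Lemma 6.** Fix $e\in\mathcal E$, and let $y=x_j$ be its free coordinate. Let $U(y)$ be the $j$-th term of (2). On $F_e$, set $g=\sum_{i\ne j}w_i^{e_i}e_i\gamma_i$. The limits of $g+\mathcal LU$ at the two ends are the values of $\dot f$ there. So $g+\mathcal LU\le-\delta_0<0$ for $|y|\ge r$, when $r$ is large.

*Step 1: some Lipschitz $V$ has $\sup_{F_e}(g+\mathcal LV)<0$.* In case (ii) this follows from Definition 1. In case (i), suppose that the outward end is $+\infty$; the other case is symmetric. Enlarge $r$ so that $\gamma_j$ is positive and bounded away from zero on $[r,\infty)$. Choose $\zeta$ with $p\exp(\zeta b)\ge2$. Let $\phi(y)=\exp(\zeta y)$ for $y\le r+B$, continued along its tangent line. This function is convex and Lipschitz.

For $y\le r$, (K2) gives $\mathcal L\phi\ge\exp(\zeta y)$. For $y>r$, convexity gives $\mathcal L\phi\ge\phi'(y)\gamma_j$. So $\mathcal L\phi$ is positive everywhere and bounded away from zero on $[-r,\infty)$. Take $V=U-A\phi$ with $A$ large.

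*Step 2: cut off the correction.* Let $\chi:\mathbb R\to[0,1]$ have compact support, equal one on $[-r,r]$, and satisfy $|\chi'(y)|\le\eta/(1+|y|)$. Such a function exists for every $\eta>0$, because $\int_0^\infty dy/(1+y)$ diverges. Put $Q_e=\chi\cdot(V-U)$. Since $|V-U|\le C(1+|y|)$ and increments are bounded,
$$g+\mathcal L(U+Q_e)=\chi\,(g+\mathcal LV)+(1-\chi)(g+\mathcal LU)+O(\eta),$$
uniformly in $y$. For small $\eta$, the right side has a negative supremum.

*Step 3: combine the edges.* Define
$$\tilde f(x)=f(x)+\sum_{e\in\mathcal E}Q_e(x_{N(e)})\,\min\{1,d_e(x)^+\}.$$
Let $E$ be large. Within one step of $\{d_e\ge E\}$, the sum reduces to $Q_e$. Indeed, another edge $e'$ either has the same free coordinate and $d_{e'}<0$, or has its free coordinate outside the support of $Q_{e'}$. Within one step of $\{d_s\ge E\}$, for a corner $s$, the sum vanishes. The conclusion follows from Step 2 and (K3). ∎

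**Proof of Lemma 7.** Given the target and a bounded set of initial beliefs, each construction below takes boundedly many steps. Each step has probability bounded away from zero.

(a) At each corner $s$, the integral $\int(\xi\cdot z)^+K(s,dz)$ is bounded away from zero over Euclidean unit vectors $\xi$. So there are $\eta,E>0$ such that close copies satisfy $\Pr(\xi\cdot z\ge\eta)\ge\eta$ on $\{d_s\ge E\}$, for all such $\xi$. A step of this kind toward a target at Euclidean distance $D$ lowers the squared distance by at least $2\eta D-kB^2$. This is at least one when $D\ge r_0$, for a suitable $r_0$. The chain can therefore follow, to within $r_0$, a target that moves in steps of length at most one through the convex set $O_s=\{d_s\ge E+r_0+1\}$.

The chain can enter some $O_s$ from anywhere. Push the coordinates away from zero one at a time, making each push so long that the later pushes cannot undo it. The chain can also pass from $O_s$ to a neighboring $O_{s'}$. First move to a point where the coordinate to be flipped is moderate and all others are very large, and then push that coordinate across. Finally, every point of $\mathbb R^k$ is within a fixed distance of some $O_s$.

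(b) Joint pushes reach the agreement corners. By symmetry, it remains to treat the case in which $(-,+)$ is separable at $(-,-)$. By (K3) there are $l$, $\delta>0$ and $E$ with the following property. Whenever both coordinates are at most $-E$, with probability bounded away from zero a block of $l$ steps lowers $x_1$ and raises $x_2$, each by at least $\delta$.

Take $n>E$, and push both coordinates below $-n$. Repeat the block until $x_2>-E$. Now $x_1\le-n$ and $|x_2|\le E+lB$, which handles the edge $(-,0)$.

From there, an upward joint push of length $m$ gives $x_1\le-n+mB$ and $x_2\ge mb-E$. Taking $m$ large and then $n$ large handles the corner $(-,+)$. Continuing the push until $x_1\ge-B$ takes at least $n/B-1$ steps, which handles the edge $(0,+)$. ∎

**Proof of Lemma 8.** Note first a property of systems of the form (1). Substituting four times around the loop expresses $(1-1/\rho)w_m$ as a combination of the four right sides with positive coefficients.

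We choose positive weights in (2) so that $\dot f<0$ at every corner that is not a trap. If both types drift inward at a corner, any positive weights will do there. If exactly one does, draw an arrow from the weight of the outward type to the weight of the inward type. It suffices that the weight at the head be much larger than the weight at the tail.

The four weights are the vertices of a four-cycle, and each side carries at most one arrow. The arrows form a directed cycle only if the square is a loop. If they do not, choose the weights in a topological order. If the square is a loop, it has no trap, so we are in case (a) and $\rho<1$. Then solving (1) with right side $-1$ gives positive weights with $\dot f=-1$ at every corner.

Let $\mathcal E$ be the set of edges that are not traps and do not end at a trap. By regularity, Lemma 6 applies. It yields a function $\tilde f$ that is bounded below.

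(a) All four edges lie in $\mathcal E$, and their regions cover $\{|x|\ge E\}$. A multiple of $\tilde f$, plus a constant, is a confining function.

(b) Let $G$ be the complement of the regions in Lemma 6. By (M), a close copy visits $G$ infinitely often. By (L), it suffices to show that $\inf_G h>0$.

Take $x\in G$ with $|x|$ large. Let $e$ be an edge with $d_e(x)=|x|$, and let $y$ be its free coordinate. Then $e\notin\mathcal E$. If $|y|\ge E$, the corner with the sign pattern of $x$ is a trap. If $|y|<E$, then $e$ or one of its ends is a trap. In each case, after a push of $y$ of bounded length, Lemma 4(b) applies to that trap, provided $|x|$ exceeds a fixed constant. The rest of $G$ is bounded and is covered by the hypothesis. ∎

**Proof of Lemma 9.** Let $u_m(x)=(s^m_jx_j)^+$, where $j$ is the free type that is the same at $s^m$ and $s^{m+1}$. The drift of $\sum_m w_mu_m$ at the corner $s^m$ is $\beta_mw_m-\alpha_mw_{m-1}$. So $H_i=\sum_mw_{i,m}u_m$ has the same drift as $c_ix_i$ at all four corners. Solving (1) with right side $1$ gives a combination $U$ of the $u_m$ with $\dot U=1$ at all four corners. Its weights are positive because $\rho>1$.

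Every edge of a loop has an outward end. So Lemma 6 applies to these four edges whenever $\dot f<0$ at the four corners, and it applies to $-f$ whenever $\dot f>0$ there. The regions of the four edges cover $D=\{d_c\ge E,\ |x_N|\ge E\}$.

*Positive weights.* Choose $\eta>0$ with $H_i\ge2\eta U$ for all $i\in I$. Put $f_i=c_ix_i-H_i+\eta U$. Up to bounded corrections, $U$ and all the $f_i$ have drift at least some $\delta>0$ on $D$.

Start at a point where $U\ge n$ and every $f_i\ge n$. By (M), with probability at least $1/2$, the inequalities
$$U(X_t)\ge n-C+\delta t/2,\qquad f_i(X_t)\ge n-C$$
hold up to and including the exit time from $D$. They imply $c_iX_{i,t}\ge n-C+\eta U(X_t)$. For large $n$ there is therefore no exit, and the types in $I$ converge as prescribed. The corners and edges of the loop have probability zero by Lemma 5, so the outcome is $c$. The set of starting points contains arbitrarily large balls. By Lemma 7(a), it is reached from every initial belief.

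*A negative weight.* We first study a close copy of $K_c$. A bounded correction of $U$ has uniformly positive drift outside a bounded set. By (M), from states with $U$ large, $U\to\infty$ with probability at least $1/2$. Pushes reach such states from any bounded set. By (L), $|X_N|\to\infty$ almost surely.

Choose $E'\ge B$ so that, wherever both coordinates have absolute value at least $E'$, both drifts have their corner signs and are bounded away from zero. Let $S_m$ be the strip on which $u_m>0$ and the other coordinate has absolute value at most $E'$.

Take a point of $S_{m-1}$ far from the origin. A push of bounded length makes $u_m$ large. By (M), with probability at least $1/2$, $u_m$ then stays above $E'$ until $u_{m-1}$ falls below $E'$, and the latter happens in finite time. At that moment the chain is in $S_m$.

If a coordinate cycles while $|X_N|\to\infty$, some strip is visited infinitely often. By (L), all four then are. Lemma 3 transfers these conclusions to the original chain. Almost surely on outcome $c$, we have $|X_N|\to\infty$, and $X_N$ visits every strip infinitely often.

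Now suppose that $w_{i,m}<0$, and take $0<\eta<-w_{i,m}$. The function $c_ix_i-H_i-\eta U$ has drift $-\eta$ at the four corners. On outcome $c$ the chain eventually stays in $D$, so this function tends to $-\infty$, by Lemma 6 and (M). But $H_i+\eta U$ is bounded above on $S_m$. Hence $c_iX_{i,t}\to-\infty$ along the visits to $S_m$, which is incompatible with outcome $c$. ∎

**Proof of Lemma 10.** Write $g=c_i\gamma_i$ on $F_c$. A stationary law $\mu$ satisfies $\int\mathcal LV\,d\mu=0$ for every Lipschitz $V$, by truncation and dominated convergence. So $\underline\Gamma_i\le\int g\,d\mu\le\overline\Gamma_i$. We show that the lower bound is attained. The upper bound is symmetric.

In the space of bounded functions on $\mathbb R^N$, the affine set $\{g-\underline\Gamma_i+\mathcal LV\}$ misses the open cone of functions with positive infimum. The Hahn–Banach theorem gives a positive linear functional $\Phi$ with
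$$\Phi(1)=1,\qquad \Phi(\mathcal LV)=0\ \text{ for all Lipschitz }V,\qquad \Phi(g)\le\underline\Gamma_i.$$

Let $\phi_n$ have derivative $\phi_n'(w)=\min\{1,(w-n)^+/n\}$. For large $n$, Taylor's formula gives $\mathcal L(\phi_n\circ W)\le-\delta\phi_n'(W)+C/n$. Hence $\Phi(\mathbf 1_{W\ge2n})\le C/(\delta n)$. So $\Phi$ is tight, and on bounded continuous functions it is integration against a probability measure $\mu$.

In case (ii), let $V$ be a narrow Lipschitz bump in one coordinate, equal to one on a given coordinate hyperplane. The mass that $\mu$ gives the hyperplane is at most
$$\Phi(V)=\Phi(V+\mathcal LV)\le\sup(V+\mathcal LV).$$
This tends to zero with the width of the bump, because the independent summand has atomless marginals.

In both cases, then, $g$ and each $\mathcal LV$ are continuous $\mu$-almost everywhere. A bounded function of this kind lies between bounded continuous functions with arbitrarily close integrals. So $\Phi$ and $\mu$ agree on it. Thus $\mu$ is stationary and $\int g\,d\mu\le\underline\Gamma_i$. ∎

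### A.4 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** *Part 1.* A corner or edge that occurs with positive probability is stable, by Lemma 5 and regularity. It is reachable, because a cycling coordinate returns to $[-B,B]$ infinitely often while $d_c\to\infty$. The converse follows from Lemma 4(b). Accessible outcomes are reachable by Lemma 7(b).

*Part 2* follows from part 1 and Lemma 2.

*Part 3.* If a stable outcome is accessible, Lemmas 7(b) and 4(b) verify the hypothesis of Lemma 8(b).

Now let $K$ be continuous, and suppose that a stable corner or edge is reachable from every $x$. From $x$, at some fixed time and with positive probability, the chain lies in an open set on which Lemma 4(b) applies. This probability is lower semicontinuous in the initial belief. So $h$ is bounded away from zero near $x$, and by compactness on every bounded set. Lemma 8(b) applies again. The converse follows from part 2. ∎

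Corollary 1 follows from parts 1 and 3, since agreement corners are accessible.

**Proof of Theorem 2.** Unstable corners and edges have probability zero by Lemma 5. Stable ones have positive probability by Lemmas 7(a) and 4(b).

Let $c$ be a square. The kernel $K_c$ is regular and rich. If $c$ has a trap, then Lemmas 7(a), 4(b) and 8(b) show that in close copies of $K_c$ some type converges almost surely. By Lemma 3, $c$ has probability zero.

Suppose that $c$ has no trap. If $k=2$, every other outcome is unstable, so $c$ occurs almost surely. If $k>2$ and $c$ is confined, Lemma 8(a) gives a confining function. When $c$ is stable, Lemmas 7(a) and 4(b) give it positive probability. When it is not, some $\overline\Gamma_i(c)$ is negative, and Lemma 4(a) gives it probability zero. The remaining case is a loop with $\rho>1$, which is Lemma 9. None of these steps uses (K4). ∎

### A.5 Proof of Theorem 3

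**Openness.** Identification at certainty is a finite set of strict inequalities in the corner drifts. Richness says that $\int(\xi\cdot z)^+K(s,dz)$ has a positive minimum over corners and unit vectors. Both conditions are open.

Each inequality $\underline\Gamma_i>0$ or $\overline\Gamma_i<0$ is certified by one Lipschitz function, which also certifies it for nearby kernels. By Lemmas 4(a) and 8(a), the two inequalities exclude each other on confined faces. So the confined edges, the traps, the confined squares and the stable outcomes are all locally constant, and regularity is open. This argument applies to all kernels satisfying (K1)–(K3).

**Density.** Start with an environment that is identified at certainty. Each step below changes $K$ by an arbitrarily small amount, and so preserves identification.

*Step 1: bound the private signals.* At each end of the support of the private likelihood ratio that is not an atom, pool a small tail into one signal. The tail has small probability under all true and perceived laws. So all choice probabilities change uniformly little, and Assumptions 1 and 2 continue to hold. Perceived log likelihood ratios are now bounded. Hence $K$ is constant on each set $\{d_s\ge E\}$, for $s$ a corner and $E$ large.

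*Step 2: smooth the public signal.* Let $\nu$ be the true law of $(v_1(\sigma),\dots,v_k(\sigma))$. By Assumption 1 its atoms are ordered coordinatewise, as $v^1\le v^2\le\cdots$. For small $\eta$, spread the mass of $v^l$ uniformly over the segment $v^l+[2l\eta,(2l+1)\eta]\mathbf 1$.

Next choose linearly independent, strictly positive vectors $\xi^1,\dots,\xi^k$ and a large number $A$. Move a very small mass to each of the $2k$ segments $\pm[A^m,2A^m]\,\xi^m$, and spread it uniformly.

The new law has atomless marginals. For large $A$, any two points of its support are strictly ordered in all coordinates. The new kernel is also rich. Indeed, every unit vector has a uniformly positive inner product with some $\pm\xi^m$, while the contribution of actions to $z$ is bounded.

*Step 3: stationary laws are unique.* Consider an edge or square $c$. Let $O$ be the part of $F_c$ on which all free coordinates are at most $-E$. There $K_c$ is constant. Fix an action that has positive probability on $O$. A *round* consists of $k$ steps with this action, using each negative segment once.

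For large $A$, every such step lowers all coordinates, so rounds keep the chain in $O$. The displacement in a round is uniform on a parallelepiped. Its projection to $\mathbb R^N$ has positive density on some ball, with center $z_0$ and radius $r$. After $n$ rounds, the displacement has positive density on the ball with center $nz_0$ and radius $nr$.

By (K4), any stationary law $\mu$ charges $O$. So it charges the part of $O$ within distance one of some point $y$. For every large $n$, it then charges every set of positive Lebesgue measure in the ball with center $y+nz_0$ and radius $nr-1$. For two stationary laws these balls eventually overlap, so the laws are not mutually singular. But if there were two distinct stationary laws, the normalized positive and negative parts of their difference would be mutually singular stationary laws. So there is at most one.

By Lemma 10, $\underline\Gamma_i(c)=\overline\Gamma_i(c)$ whenever $c$ has a confining function.

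*Step 4: move the averages off zero.* A small translation of $\nu$ preserves Steps 2 and 3. Translating coordinate $i\in I(c)$ by $\delta$ leaves $K_c$ unchanged and adds $c_i\delta$ to the common value of $\underline\Gamma_i(c)$ and $\overline\Gamma_i(c)$. Use such translations to make these finitely many values nonzero, one at a time. Treat the confined edges first, and then the confined squares, to which Lemma 8(a) now applies. Signs already obtained survive sufficiently small later translations. The resulting kernel is regular and rich.

*Step 5: return to a finite signal.* Approximate $\nu$ by a law on finitely many points of its support, including a strictly positive and a strictly negative point. By openness, the kernel stays regular and rich. Use these points as public signals, with this law in the true state. In the other state, choose any full-support law that makes the true likelihood ratio strictly increasing along the ordered points.

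Each $v_i$ takes both signs. So there is a full-support law $\hat G_i^R$ with $\sum_\sigma\hat G_i^R(\sigma)e^{v_i(\sigma)}=1$. Put $\hat G_i^L=e^{v_i}\hat G_i^R$. These perceived distributions generate $v_i$, and the environment satisfies Assumptions 1 and 2. ∎

### A.6 Proof of Proposition 1

First take $\varepsilon=0$. At a corner $s$, write $S=s_1+s_2+s_3$. Action $L$ has probability $(29+9S)/60$. If $s_{i+1}=+$, the increments of type $i$ after $L$ and $R$ are $\log\frac54$ and $-\log2$. If $s_{i+1}=-$, they are $\log2$ and $-\log\frac54$. Hence
$$\gamma_i(s)=\Big(\frac{9S-1}{60}-\kappa\,s_{i+1}\Big)\log\frac52,\qquad \kappa=\frac{\log2}{\log(5/2)}-\frac12\in\Big(\frac16,\frac{13}{30}\Big). \tag{4}$$

At the two agreement corners all types drift outward. At the other six corners, $\gamma_i$ has the sign of $-s_{i+1}$. So exactly one type drifts inward there, namely the one with $s_i=s_{i+1}$. Flipping that type traces the cycle
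$$(+,-,-)\to(+,+,-)\to(-,+,-)\to(-,+,+)\to(-,-,+)\to(+,-,+)\to(+,-,-).$$
This is the only cycle, and it flips all three types. So $\Lambda_M$ is empty, and no edge is confined.

Let $f_+=\sum_ix_i^+$ and $f_-=\sum_ix_i^-$. At a corner whose only positive coordinate is $i$, we have $\dot f_+=\gamma_i>0$. At a corner with exactly two positive coordinates, the terms in $\kappa$ cancel in (4), and $\dot f_+=\frac{16}{60}\log\frac52>0$. In the same way, $\dot f_->0$ at all six corners. All these inequalities are strict, so they persist for small $\varepsilon>0$. Fix such an $\varepsilon$.

Apply Lemma 6 to $-f_+$ and $-f_-$, with the six edges of the cycle. Their regions cover $\{f_+\ge3E,\ f_-\ge3E\}$. By (M), if $f_+$ and $f_-$ both start large enough, then with probability at least $1/2$ both tend to infinity. On that event neither agreement outcome occurs.

Such starting points are reached from every initial belief. Near $(-,-,-)$, action $L$ raises all coordinates by $\log2$. Action $R$ lowers $x_2$ and $x_3$ equally, and lowers $x_1$ by strictly less, because $q_1<1/2$. So some block of actions raises $x_1$ while lowering $x_2$ and $x_3$. The construction in Lemma 7(b) then reaches $\{x_1\ge n,\ x_2\le-n,\ x_3\le-n\}$ for every $n$.

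It remains to identify the outcome on this event. Lemma 5 excludes the six disagreement corners and all edges. Each square $c$ contains an agreement corner, which is an accessible trap for $K_c$. Since no edge is confined, $K_c$ is regular. So Lemmas 7(b), 4(b), 8(b) and 3 exclude the squares. Therefore all three types cycle with positive probability. Finally, each agreement corner has positive probability, by (K4) and Lemma 4(b). ∎
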